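\documentclass[final,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\makeatletter
\let\ps@pprintTitle\ps@plain
\makeatother
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\En}{\mathcal E}
\newcommand{\I}{\mathcal I}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\begin{document}
\begin{frontmatter}
\title{Multivariate support points can leave the convex hull for every continuous translation-invariant characteristic kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Support points that minimize the energy distance can fall outside the convex hull of the data.
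We prove that, in dimension at least two, no continuous translation-invariant characteristic kernel removes this defect.
For each such kernel, containment of the equal-weight minimizers of maximum mean discrepancy fails either for one representative or for every number $m\ge2$ of representatives, with a target that may depend on $m$.
No smoothness or isotropy is assumed.
Failure occurs for every $m\ge2$ if the kernel vanishes at infinity, and for all power energy distances.
The target can be a finite data set or a smooth positive density on a convex body.
Continuity cannot be omitted: a Riesz kernel of exponent $s\in(-2,d)$ on $\R^d$, $d\ge2$, guarantees containment for all $m$ and all bounded, compactly supported densities exactly when $s\ge d-2$.
\end{abstract}
\end{frontmatter}

\section{Introduction and setup}
The support points of \citet{MakJoseph2018} summarize a distribution by the equally weighted configuration that is closest to it in energy distance.
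This criterion is a squared maximum mean discrepancy (MMD) \citep{SejdinovicEtAl2013}, and representative points are constructed from many other kernels as well \citep{ChenWellingSmola2010,TeymurEtAl2021,ColasantoEtAl2026}.
\citet{Li2026} recently showed that energy-distance support points stay in the convex hull of the data on the line, but that two of them can leave it in the plane.
They can therefore violate a convex constraint that every observation satisfies.
This raises the question of whether a better kernel would make the constraint automatic.
Rough kernels, such as small powers of the distance, are plausible candidates, because they bind representatives tightly to the observations.

Containment is known in several neighbouring problems.
The modes of a mixture of isotropic decreasing kernels lie in the hull of the centres \citep{CarreiraPerpinan2015}.
A Fermat--Weber point can be found in the hull in every normed plane \citep{WendellHurter1973}, while in higher dimensions this property characterizes Euclidean norms \citep{BenitezEtAl2002,Pakhrou2023}.
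On the line, \citet{LogarajahEtAl2026} obtain containment for extended totally positive kernels when the weights are also optimized.
For Coulomb and more singular Riesz interactions, a maximum principle confines optimal particles to the support of the equilibrium measure \citep{RotaNodariSerfaty2015,PetracheSerfaty2017}.

We show that in dimension $d\ge2$ no continuous translation-invariant characteristic kernel guarantees containment of equally weighted representatives (Theorem~\ref{thm:main}).
For some target, containment fails already with one or two points.
For the Gaussian, Mat\'ern, Wendland and inverse multiquadric kernels, their tensor products, and all power energy distances, each $m\ge2$ admits a counterexample with $m$ points.
Among Riesz kernels, the guarantee holds precisely from the Coulomb singularity onwards (Proposition~\ref{prop:riesz}).

The proof has two parts.
Containment for one representative forces the kernel, locally on each plane, to be a monotone function of a norm.
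This structure is then shown to be incompatible with containment for several representatives.
Both parts use the fact that mass spread along a generic segment has a differentiable potential, however rough the kernel is, and so cannot hold a representative against a transverse force.
Our triangular construction takes from the example of \citet{Li2026} the idea of a surplus of mass at the base and a deficit at the apex.

Write $\abs{\cdot}$ for the Euclidean norm and $B_R$ for the closed ball of radius $R$ about the origin.
A \emph{variogram} on $\R^d$ is a function
\begin{equation}
\psi(x)=x^\top Ax+\int\bigl(1-\cos(\xi\cdot x)\bigr)\,\Lambda(d\xi),
\label{eq:levy}
\end{equation}
where $A$ is positive semidefinite and $\Lambda$ is a symmetric measure on $\R^d\setminus\{0\}$ with $\int\min(1,\abs\xi^2)\,d\Lambda<\infty$.
For a compactly supported signed measure $\nu$ of total mass zero, its energy is
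\begin{equation}
\En(\nu)=-\iint\psi(x-y)\,\nu(dx)\nu(dy)
=2\Bigl|A^{1/2}\!\int x\,\nu(dx)\Bigr|^2+\int\abs{\widehat\nu}^2\,d\Lambda .
\label{eq:energy}
\end{equation}
By the L\'evy--Khintchine theorem, the variograms are exactly the continuous even functions with $\psi(0)=0$ and $\En\ge0$ \citep{BergForst1975}.
We call $\psi$ \emph{strict} if $\En(\nu)>0$ whenever $\nu$ is also nonzero and finitely supported.
A continuous characteristic kernel $k(x-y)$ gives the strict variogram $\psi=k(0)-k$, and then $\En(P-Q)$ is the squared MMD.
The power energy distances correspond to the strict variograms $\abs x^\beta$, $0<\beta<2$.

For a compactly supported probability measure $P$ and $\bm x=(x_1,\ldots,x_m)$, set
\[
J_P(\bm x)=\En\Bigl(\frac1m\sum_{i=1}^m\delta_{x_i}-P\Bigr),\qquad
\Gamma_m(P,C)=\min_{C^m}J_P-\inf_{(\R^d)^m}J_P,
\]
where $C\supseteq\supp P$ is compact.
We abbreviate $\Gamma_m(P)=\Gamma_m(P,\conv(\supp P))$ and say that \emph{containment fails for $m$} if $\Gamma_m(P)>0$ for some $P$.
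Every configuration whose objective is within less than $\Gamma_m(P)$ of the infimum then has a point outside the hull.
In the proofs we use the measure $\mu=mP$ of mass $m$ and the equivalent objective
\begin{equation}
I_\mu(\bm x)=\sum_i(\psi*\mu)(x_i)-\sum_{i<j}\psi(x_i-x_j)
=\frac12\En\Bigl(\sum_i\delta_{x_i}-\mu\Bigr)+\text{const},
\label{eq:objective}
\end{equation}
which is affine in $\mu$.

Since $\sqrt\En$ is a seminorm and $\En(\delta_x-\delta_y)=2\psi(x-y)$, a strict variogram is positive away from the origin and satisfies $\psi(jx)\le j^2\psi(x)$ for integers $j$.
We also use the second difference
\begin{equation}
F_h(x)=\psi(x+h)+\psi(x-h)-2\psi(x)
=2h^\top Ah+2\int\bigl(1-\cos(\xi\cdot h)\bigr)\cos(\xi\cdot x)\,\Lambda(d\xi).
\label{eq:second}
\end{equation}
It is a positive definite function of $x$, so $\abs{F_h}\le F_h(0)=2\psi(h)$.
In estimates, $c$ and $C$ are positive constants that may change from line to line.

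\section{Containment for one representative}
\label{sec:one}
In this section $\psi$ is a strict variogram on $\R^2$.
For $u\ne0$ and $r>0$, let $\sigma_{u,r}$ be the law of $rTu$, where $T$ has density $(1-\abs t)_+$, and put $U=\psi*\sigma_{u,r}$.
Differentiating the density gives
\begin{equation}
\partial_uU(y)=\frac1{r^2}\int_0^r\bigl[\psi(y+\rho u)-\psi(y-\rho u)\bigr]\,d\rho .
\label{eq:tangential}
\end{equation}
For most directions, $U$ can also be differentiated across the segment.
This is a form of the smoothing property of the Radon transform \citep{Natterer1986}.

\begin{lemma}[Segment potentials]
\label{lem:segment}
The function $U$ is even and $U\ge U(0)$.
Given $u$ and $R'$, for all small $r$ there is $c>0$ with $U(x)-U(0)\ge c\abs x^2$ on $B_{R'}$.
For almost every direction of $u$, we have $U\in C^1(\R^2)$ for all $r>0$; we call such $u$ regular.
\end{lemma}
\begin{proof}
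The Fourier transform of $\sigma=\sigma_{u,r}$ is $\widehat\sigma(\xi)=(\sin\theta/\theta)^2$ with $\theta=r\,\xi\cdot u/2$, and
\begin{equation}
U(x)-U(0)=x^\top Ax+\int\bigl(1-\cos(\xi\cdot x)\bigr)\widehat\sigma(\xi)\,\Lambda(d\xi)\ge0 .
\label{eq:U}
\end{equation}
Let $\psi_M$ be given by \eqref{eq:levy} with $\Lambda$ restricted to $B_M$.
These smooth functions increase to $\psi$, locally uniformly by Dini's theorem.
For large $M$, $\psi_M$ is thus positive on the unit circle, and so is its quadratic Taylor polynomial, which dominates it.
Hence $\psi_M\ge c\abs x^2$ near the origin, and on all of $B_{R'}$ after $M$ is increased.
For small $r$ we have $\widehat\sigma\ge1/2$ on $B_M$, so $U-U(0)\ge\psi_M/2$.

Finally, integration over unit vectors $u$ gives
\[
\int_{S^1}\frac{\abs\xi}{1+(\xi\cdot u)^2}\,du=\frac{2\pi\abs\xi}{\sqrt{1+\abs\xi^2}}\le2\pi .
\]
Since $\Lambda$ is finite outside $B_1$, the integrand is $\Lambda$-integrable there for almost every $u$.
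As $\widehat\sigma\le C_r/(1+(\xi\cdot u)^2)$, dominated convergence shows that \eqref{eq:U} is continuously differentiable for such $u$.
\end{proof}

Consider the following weak form of containment for one representative.
\begin{enumerate}
\item[(H)] There are $0<R\le R'$ such that, for every closed half-plane $H$ with $0\in\partial H$ and every probability measure $P$ on $H\cap B_R$, the infimum of $\psi*P$ over $\R^2$ is attained in $H\cap B_{R'}$.
\end{enumerate}
It holds with $R'=R$ if $\Gamma_1(P)=0$ for all $P$ supported in $B_R$.

\begin{proposition}[Containment forces a norm]
\label{prop:norm}
Under \textup{(H)}, there are a norm $N$ on $\R^2$ and a continuous nondecreasing function $g$ such that $\psi=g\circ N$ near the origin.
\end{proposition}
\begin{proof}
We first show that each unit vector $n$ admits a unit vector $v$ with
\begin{equation}
v\cdot n>0,\qquad \partial_v\psi\ge0\ \text{ as a distribution on }\{\abs y<R,\ y\cdot n>0\}.
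\label{eq:monotone}
\end{equation}
Let $H=\{y\cdot n\ge0\}$, and suppose for now that a unit vector $u\perp n$ is regular.
Fix $t>0$.
By (H), for every $P$ on $H\cap B_R$ some point of $H\cap B_{R'}$ does at least as well as $-tn$.
The minimax theorem for continuous payoffs on compact sets gives a probability measure $Q_t$ on $H\cap B_{R'}$ with
\begin{equation}
\int\psi(y-x)\,Q_t(dx)\le\psi(y+tn)\qquad\text{for all }y\in H\cap B_R .
\label{eq:minimax}
\end{equation}
Integrate in $y$ against $\sigma_{u,r}$, with $r$ small and fixed.
Lemma~\ref{lem:segment} yields
\[
c\int\abs x^2\,Q_t(dx)\le U(tn)-U(0)=o(t)\qquad(t\downarrow0).
\]
Put $v_t=tn+\int x\,Q_t(dx)$.
Then $\abs{v_t}\ge v_t\cdot n\ge t$, and along a sequence $v_t/\abs{v_t}$ tends to a unit vector $v$ with $v\cdot n\ge0$.
Let $\varphi\ge0$ be a test function on the open half-disc.
Integrating \eqref{eq:minimax} against $\varphi$ and expanding the smooth function $\psi*\varphi$ at the origin gives $v_t\cdot\nabla(\psi*\varphi)(0)\le o(t)$.
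Hence $\int\psi\,\partial_v\varphi\le0$, which is the second part of \eqref{eq:monotone}.
Taking limits extends it to every $n$, with $v\cdot n\ge0$.
If $v\cdot n=0$, continuity makes $\psi$ nondecreasing along the diameter in direction $v$.
This contradicts $\psi(-\rho v)>0=\psi(0)$, so \eqref{eq:monotone} holds.

For $0<a<\min_{\abs x=R}\psi(x)$, let $S_a=\{x\in B_R:\psi(x)\le a\}$, and let $N_a$ be the norm with unit ball $\conv S_a$.
Given a unit vector $u$, take $n\perp u$ and $v$ as in \eqref{eq:monotone}, and define the linear form $\ell_u$ by $\ell_u(u)=1$, $\ell_u(v)=0$.
By \eqref{eq:monotone} and evenness, $\psi$ does not increase when a point of the open disc moves parallel to $v$ towards $\R u$.
A point starting in $S_a$ cannot reach the boundary of the disc in this way.
Therefore
\begin{equation}
y\in S_a\quad\Longrightarrow\quad[y,\ell_u(y)u]\subseteq S_a .
\label{eq:projection}
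\end{equation}
The projection $y\mapsto\ell_u(y)u$ thus maps $\conv S_a$ into $\conv(S_a\cap\R u)$.
It follows that $u/N_a(u)\in S_a$ and that $N_a(u)\ell_u\le N_a$, with equality at $u$.

The first fact says that $S_a$ contains the boundary of $\conv S_a$.
For a fixed $u$, the segments \eqref{eq:projection} issuing from this boundary cover $\conv S_a$, so $S_a$ is convex.
The second fact gives $\nabla\log N_a(u)=\ell_u$ wherever $N_a$ is differentiable.
As $\ell_u$ does not depend on $a$, the locally Lipschitz function $\log(N_a/N_{a'})$ has zero gradient almost everywhere on $\R^2\setminus\{0\}$ and is constant.
All the sets $S_a$ are therefore balls of a single norm $N$.
Taking $a=\psi(y)$ shows that $N(x)\le N(y)$ implies $\psi(x)\le\psi(y)$ near the origin.
\end{proof}

If distant clusters do not interact, containment for $m$ representatives already implies (H).

\begin{lemma}[Removing representatives]
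\label{lem:far}
Suppose that
\begin{equation}
F_h(x)\to0\quad\text{as }\abs x\to\infty,\qquad\text{for every }h.
\label{eq:decay}
\end{equation}
If, for some $m\ge2$, $\Gamma_m(P)=0$ for all compactly supported $P$, then \textup{(H)} holds.
\end{lemma}
\begin{proof}
Fix $h\ne0$ and write $F=F_h$.
By \eqref{eq:energy}, \eqref{eq:second} and the Cauchy--Schwarz inequality, $\abs{F*\nu}^2\le4F(0)\En(\nu)$ for $\nu$ of mass zero.
Choose $R$ so that $F\ge\frac34F(0)$ on $B_R$ and $\En(\delta_0-P)\le F(0)/64$ for all $P$ on $B_R$.
Choose $R'\ge R$ so that $F<F(0)/(4m)$ outside $B_{R'}$.

Let $P$ be supported in $H\cap B_R$, where $H=\{y\cdot n\ge0\}$.
Put $c_j=(j-1)Tn$ and $\mu=P+\sum_{j=2}^m\delta_{c_j}$.
By assumption, $I_\mu$ has a global minimizer $\bm x\in H^m$.
Comparison with $(z,c_2,\ldots,c_m)$ shows that $\nu=\sum_i\delta_{x_i}-\mu$ satisfies
\begin{equation}
\En(\nu)\le\inf_z\En(\delta_z-P).
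\label{eq:far}
\end{equation}
Thus $\abs{F*\nu}\le F(0)/4$, and $\sum_iF(x_i-c_j)\ge F(0)/2-o(1)$ for each $j$ as $T\to\infty$.
Each $c_j$ therefore has a representative within distance $R'$.
After relabelling and passing to a subsequence, $x_j-c_j\to z_j$, with $z_1\in H\cap B_{R'}$.
Replacing each $x_j$ by $c_j+z_j$ changes $\sqrt{\En(\nu)}$ by $o(1)$.
The cross terms between different clusters are then averages of mixed differences
\[
\psi(w+s+t)-\psi(w+s)-\psi(w+t)+\psi(w)=\bigl(F_{(s+t)/2}-F_{(s-t)/2}\bigr)\bigl(w+\tfrac{s+t}2\bigr),
\]
where $s,t$ are bounded and independent of $T$, and $\abs w\to\infty$.
They tend to zero by \eqref{eq:decay} and bounded convergence.
Hence $\En(\delta_{z_1}-P)\le\liminf\En(\nu)$, and \eqref{eq:far} shows that $z_1$ minimizes $\psi*P$.
\end{proof}

\section{Counterexamples for several representatives}
\label{sec:several}
We can now state the main result.

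\begin{theorem}[No automatic containment]
\label{thm:main}
Let $d\ge2$ and let $\psi$ be a strict variogram on $\R^d$.
\begin{enumerate}
\item[\textup{(a)}] Containment fails for $m=1$, or it fails for every $m\ge2$.
This remains true if the targets must be supported in a prescribed ball of positive radius.
\item[\textup{(b)}] Containment fails for every $m\ge2$ if $\psi$ is a nondecreasing function of $\abs x$, or if $\psi$ satisfies \eqref{eq:decay}.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:decay} holds for $\psi=k(0)-k$ whenever $k$ vanishes at infinity.
Strictness cannot simply be dropped: for $\psi(x)=\abs x^2$ it is optimal to put all representatives at the mean.
The restriction $d\ge2$ is needed because the energy distance guarantees containment on the line \citep{Li2026}.

We prove the theorem at the end of this section.
The simplest case is that of a smooth kernel, which needs neither translation invariance nor a second dimension.

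\begin{proposition}[Smooth kernels]
\label{prop:smooth}
Let $\Phi$ be a $C^1$ map from an open interval $D$ into a real Hilbert space, whose values at distinct points are affinely independent.
For every $m\ge2$ there is a law $P$ on two points $a<b$ such that $\norm{m^{-1}\sum_i\Phi(x_i)-\int\Phi\,dP}$ has a strictly smaller infimum over $D^m$ than over $[a,b]^m$.
\end{proposition}
\begin{proof}
Choose $a$ with $\Phi'(a)\ne0$.
For $b>a$ close to $a$, the vector $e=\Phi(b)-\Phi(a)$ is not orthogonal to $\Phi'(a)$.
We may also take $\Phi'(a),\Phi'(b)$ linearly independent, since otherwise $\Phi$ would map an interval into a line.
Let $\Pi$ be their span and let $\Pi_+=\{s\Phi'(a)-t\Phi'(b):s,t\ge0\}$.

For $mP=(1-\varepsilon)\delta_a+(m-1+\varepsilon)\delta_b$ with $\abs\varepsilon$ small, we minimize $\norm{\Xi-\varepsilon e}$, where $\Xi=\sum_i\Phi(x_i)-\Phi(a)-(m-1)\Phi(b)$.
A minimizer over $[a,b]^m$ has $\Xi=O(\varepsilon)$, so after relabelling it tends to $(a,b,\ldots,b)$ as $\varepsilon\to0$.
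With $s=x_1-a$ and $t=\sum_{i\ge2}(b-x_i)$, we have $\Xi=s\Phi'(a)-t\Phi'(b)+o(s+t)$, whence $s+t=O(\varepsilon)$.
The constrained minimum is thus at least $\dist(\varepsilon e,\Pi_+)-o(\varepsilon)$.
Moving $x_1,x_2$ freely achieves $\dist(\varepsilon e,\Pi)+o(\varepsilon)$.
The projection of $e$ on $\Pi$ is nonzero and $\Pi_+$ contains no line, so for one sign of $\varepsilon$ the two distances differ by a positive multiple of $\abs\varepsilon$.
\end{proof}

The feature map of a $C^2$ kernel is $C^1$ \citep[Lemma~4.34]{SteinwartChristmann2008}.
Restricting it to a line shows that containment fails for every $m\ge2$ and every strictly positive definite $C^2$ kernel, in any dimension.

For the remaining kernels we argue by contradiction.
Fix $m\ge2$ and a strict variogram $\psi$ on $\R^2$.
Lemmas~\ref{lem:local}--\ref{lem:triangle} are proved under the following assumption.
\begin{enumerate}
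\item[(S)] There are a norm $N$, a continuous nondecreasing $g$ and $R>0$ such that $\psi=g\circ N$ on $\Omega=\{N\le R\}$, and $\Gamma_m(P)=0$ for all $P$ supported in $\Omega$.
\end{enumerate}
All radii chosen below are less than $R/10$, so the relevant points and their differences lie in $\Omega$.
Set
\[
L=\liminf_{t\downarrow0}\frac{g(t)}t\in[0,\infty].
\]
We will exclude every value of $L$.
The first step converts a local constrained minimum into a global one by changing the target.

\begin{lemma}[Localization]
\label{lem:local}
For each $\delta>0$ there is $C_\delta$ with the following property.
Let $K\subseteq\Omega$ be compact and convex, let $\mu$ be a positive measure of mass $m$ on $K$, and let $\bm z\in K^m$.
If $I_\mu(\bm x)\ge I_\mu(\bm z)$ for all $\bm x\in K^m$ with $\max_iN(x_i-z_i)\le\delta$, then
\[
I_\mu(\bm z)-I_\mu(z_1+h,z_2,\ldots,z_m)\le C_\delta\,\psi(h)\qquad\text{for all }h\in\R^2 .
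\]
\end{lemma}
\begin{proof}
Put $\mu_0=\sum_i\delta_{z_i}$, so that $I_{\mu_0}(\bm x)-I_{\mu_0}(\bm z)=\frac12\En(\sum_i\delta_{x_i}-\mu_0)\ge0$.
By strictness and compactness of $\Omega$, this is at least some $\eta_\delta>0$ unless a permutation of $\bm x$ is within $\delta$ of $\bm z$.
Moreover, $\abs{I_\mu}$ is bounded on $\Omega^m$ uniformly in $\mu$.
For some $\varepsilon=\varepsilon_\delta\in(0,1)$, the tuple $\bm z$ therefore minimizes
$I_{(1-\varepsilon)\mu_0+\varepsilon\mu}=(1-\varepsilon)I_{\mu_0}+\varepsilon I_\mu$ over $K^m$.
By (S) it is a global minimizer.
Moving $z_1$ by $h$ raises $I_{\mu_0}$ by exactly $\psi(h)$, which gives the claim with $C_\delta=1/\varepsilon$.
\end{proof}

So far $g$ could be a singular function.
When $L$ is finite, containment itself supplies some regularity.

\begin{lemma}[Regularity of the profile]
\label{lem:regular}
If $L<\infty$, there is $b\in(0,R/10)$ at which $g$ has a finite positive derivative.
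If $L=0$, then $g$ is locally Lipschitz on $(0,R/2)$.
\end{lemma}
\begin{proof}
We work on a line through the origin, identified with $\R$ so that $N(t)=\abs t$; here radii up to $R/2$ are harmless.
Let $0<\alpha<\beta<R/2$ and let $\gamma$ be uniform on $[0,\alpha]$.
The function $V=\psi*\gamma$ is Lipschitz on $[0,\beta]$; write its Lipschitz constant as $c_0/(2m)$.
For $\alpha'\in[\alpha,\beta)$, put
\[
G(t)=g(t)-c_0t,\qquad M(t)=\max_{[\alpha',t]}G\quad(\alpha'\le t\le\beta).
\]
Let $\delta>0$ and suppose that $a\in[\alpha'+2\delta,\beta]$ satisfies $G(a)=M(a)$.
Take $K=[0,a]$, $\mu=2\gamma+(m-2)\delta_0$ and $\bm z=(a,0,\ldots,0)$.
For $\bm x=(a-s,t_2,\ldots,t_m)$ with $0\le s\le\delta$ and $\delta\ge t_2\ge\cdots\ge t_m\ge0$, monotonicity of $g$ gives
\begin{align*}
I_\mu(\bm x)&=2\sum_iV(x_i)+(m-2)\Bigl[g(a-s)+\sum_jg(t_j)\Bigr]-\sum_jg(a-s-t_j)-\sum_{2\le i<j}g(t_i-t_j)\\
&\ge2\sum_iV(x_i)-g(a-s-t_2),
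\end{align*}
with equality at $\bm z$.
Thus $I_\mu(\bm x)-I_\mu(\bm z)\ge G(a)-G(a-s-t_2)\ge0$.
Lemma~\ref{lem:local} now gives $G(a+\tau)-G(a)\le C_\delta g(\tau)$ for $0\le\tau\le\beta-a$.

If $M(t+\tau)>M(t)$, apply this bound at the first $a\ge t$ with $G(a)=M(t)$.
We obtain
\[
M(t+\tau)-M(t)\le C_\delta g(\tau),\qquad\alpha'+2\delta\le t\le t+\tau\le\beta .
\]
Summing over steps $\tau\to0$ with $g(\tau)/\tau\to L$ shows that $M$ is $C_\delta L$-Lipschitz on $[\alpha'+2\delta,\beta]$.
If $L=0$, then $M$ is constant for every $\alpha'$.
Hence $G$ is nonincreasing and $g$ is Lipschitz on $[\alpha,\beta]$.

For the first assertion, choose $\alpha<\beta<R/10$ with $g(\alpha)<g(\beta)$.
If all the functions $M$ are constant, then $g$ is Lipschitz and nonconstant on $[\alpha,\beta]$, and we are done.
Otherwise some $M$ has a positive derivative on a set of positive measure.
Choose an interior point $b$ of $[\alpha',\beta]$ in this set at which the monotone function $g$ is differentiable.
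Then $M(b)=G(b)$, since otherwise $M$ would be constant near $b$.
As $M\ge G$, it follows that $g'(b)\ge G'(b)=M'(b)>0$.
\end{proof}

When $L=0$, two nearby representatives push each other out of a thin parallelogram.

\begin{lemma}[The parallelogram]
\label{lem:parallelogram}
The case $L=0$ is impossible.
\end{lemma}
\begin{proof}
If $g(t)=O(t^2)$, then $\int\abs\xi^2\,d\Lambda<\infty$ by Fatou's lemma.
The map $\Phi(x)=(\sqrt2A^{1/2}x,\,e^{i\xi\cdot x}-1)\in\R^2\oplus L^2(\Lambda)$ is then $C^1$, and $\En(\nu)=\norm{\int\Phi\,d\nu}^2$.
Proposition~\ref{prop:smooth}, applied on a short segment, contradicts (S).
We may thus assume that $g(t)/t^2$ is unbounded near zero.
By Lemma~\ref{lem:regular}, there are $t_k\downarrow0$ with $g'(t_k)/t_k\to\infty$.

The norm is $C^1$ away from the origin.
Otherwise, with $b$ from Lemma~\ref{lem:regular}, there would be $w,h$ with $N(w)=b$ and $N(w+\tau h)+N(w-\tau h)-2b\ge c\tau$ for $\tau>0$.
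Then $2\psi(\tau h)\ge F_{\tau h}(w)\ge cg'(b)\tau-o(\tau)$, contrary to $L=0$.
By Alexandrov's theorem and homogeneity, we can fix a regular $u$ with $N(u)=1$ at which $\nabla N$ is differentiable.

There are $0<\alpha<Z_1<Z_2<R/10$ such that $g(Z+\alpha)+g(Z-\alpha)-2g(Z)$ is strictly smaller at $Z_2$ than at $Z_1$.
If not, dividing by $\alpha^2$ and letting $\alpha\to0$ would give $g'''\ge0$ as a distribution.
Then $g'$ would be convex with $g'(0+)=L=0$, which forces $g(t)=O(t^2)$.
Put
\[
\gamma=\sigma_{u,r}*\tfrac12(\delta_{\alpha u}+\delta_{-\alpha u}),\qquad
V(x)=(\psi*\gamma)(x)=\tfrac12\bigl[U(\alpha u+x)+U(\alpha u-x)\bigr].
\]
Fix $r<\min(\alpha/2,Z_1-\alpha)$ so small that
\begin{equation}
V(Z_2u)-g(Z_2)<V(Z_1u)-g(Z_1).
\label{eq:drop}
\end{equation}

The function $V$ is even and $C^1$, and we claim that $\nabla V(x)=O(\abs x)$.
For $w=\rho u+x$ with $\abs{\rho-\alpha}\le r$, we have $\nabla N(w)=\nabla N(u)+O(\abs x)$ and $\nabla N(u)\cdot u=1$.
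For small $x$, $\psi$ is therefore differentiable at $w$ for almost every $\rho$, with
$\nabla\psi(w)=\partial_u\psi(w)\nabla N(u)+O(\abs x)$.
Integration gives
\[
\nabla U(\alpha u+x)=\partial_uU(\alpha u+x)\,\nabla N(u)+O(\abs x).
\]
By \eqref{eq:tangential}, $\partial_uU$ is Lipschitz near $\alpha u$, and the claim follows.

On the curve $N(y)=t_k/2$, the field $E(y)=\nabla\psi(2y)-2\nabla V(y)$ is continuous and odd.
For large $k$ we can thus choose $y$ on this curve with
\begin{equation}
E(y)\cdot u=0,\qquad E(y)\cdot y=\tfrac12t_kg'(t_k)-O(t_k^2)>0 .
\label{eq:force}
\end{equation}
By \eqref{eq:drop}, the Lipschitz function $Z\mapsto2V(Zu)-\psi(Zu-y)-\psi(Zu+y)$ drops between $Z_1$ and $Z_2$ by an amount bounded away from zero for large $k$.
For almost every $Z$, $\psi$ is differentiable at both points $Zu\pm y$.
Hence there is such a point $z=Zu$ at which
\[
E^*=2\nabla V(z)-\nabla\psi(z-y)-\nabla\psi(z+y)
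\]
satisfies $E^*\cdot u\le-c$ and $\abs{E^*}\le C$, with constants independent of $k$.
Fix $k$ so large that also $E^*\cdot(\pm y-z)>0$.

Now take $K=\conv\{\pm y,\pm z\}$, $\mu=2\gamma+(m-2)\delta_z$ and $\bm z=(y,-y,z,\ldots,z)$.
Then
\[
I_\mu(\bm x)=\frac12\En\Bigl(\sum_{j\ge3}(\delta_{x_j}-\delta_z)\Bigr)
+2\sum_iV(x_i)-\psi(x_1-x_2)
+\sum_{i\le2<j}\bigl[\psi(x_i-z)-\psi(x_i-x_j)\bigr].
\]
The first term is nonnegative and vanishes at $\bm z$.
The rest is differentiable at $\bm z$, with gradient $(-E(y),E(y),E^*,\ldots,E^*)$.
Each component has positive inner product with both edges of $K$ leaving the corresponding vertex.
So $\bm z$ is a local minimizer over $K^m$.
Lemma~\ref{lem:local} with $h=\tau y$ gives $\tau E(y)\cdot y-o(\tau)\le Cg(\tau N(y))$ as $\tau\downarrow0$.
By \eqref{eq:force}, this contradicts $L=0$.
\end{proof}

When $L=\infty$, we have no point of finite positive derivative at our disposal.
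Positive definiteness provides a substitute.

\begin{lemma}[A point of slow increase]
\label{lem:slow}
There is $b\in(0,R/10)$ such that, for small $t>0$,
\[
g(b)-g(b-t)\le Ct,\qquad 0<g(b+t)-g(b)\le Ct+C\sqrt{t\,g(t)} .
\]
\end{lemma}
\begin{proof}
Take a point $b'>0$ of differentiability with $g(b')<g(R/10)$, and let $b$ be the largest number with $g(b)=g(b')$.
Only the last inequality remains to be proved.

Let $N$ be differentiable at $e$, with differential $f$, and let $f(u_0)=0$ and $N(e)=N(u_0)=1$.
Near $be$, the curve $\{N=b\}$ is a graph $z(\tau)=\tau u_0+\phi(\tau)e$, where $\phi$ is concave and $\phi'(0)=0$.
Restrict $\tau$ to an interval around zero on which $\phi$ is $\frac14$-Lipschitz and $N(z(\tau)/b-e)\le\frac12$.
Let $\pi$ be the law of $z(\tau)$ for uniform $\tau$.
A supporting functional at $z(\tau)$ is at least $\frac12$ on $e$, so $N(z(\tau)+te)\ge b+t/2$.
The Cauchy--Schwarz inequality for the positive definite function $F_{te}$ now gives
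\begin{equation}
g(b+t/2)-g(b)-Ct\le\int F_{te}\,d\pi
\le\Bigl(2g(t)\iint F_{te}(z-z')\,\pi(dz)\pi(dz')\Bigr)^{1/2}.
\label{eq:gain}
\end{equation}
Every difference quotient of $z(\cdot)$ is within $\frac14$ of $u_0$ in the norm $N$.
A supporting functional at one such quotient is therefore at least $\frac14$ on all the others.
Consequently $N(z(\tau)-z(\tau'))$ increases at rate at least $\frac14$ as $\tau$ moves away from $\tau'$, and $N(z-z')$ has a bounded density on $[0,b]$ under $\pi\otimes\pi$.
Since $F_{te}(w)\le2[g(N(w)+t)-g(N(w))]$, the double integral in \eqref{eq:gain} is at most
\[
C\int_0^b\bigl[g(\rho+t)-g(\rho)\bigr]\,d\rho\le Ct .
\]
Replace $t$ by $2t$ and use $g(2t)\le4g(t)$.
\end{proof}

When $L>0$, we place one representative near the base of a thin triangle and the others near its apex.
The contradiction comes from the way the optimal value changes as the apex moves.

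\begin{lemma}[The triangle]
\label{lem:triangle}
The case $0<L\le\infty$ is impossible.
\end{lemma}
\begin{proof}
Take $b$ from Lemma~\ref{lem:regular} if $L<\infty$, and from Lemma~\ref{lem:slow} otherwise.
Let $N$ be differentiable at $e$, with $N(e)=1$ and differential $f$.
Subgradients of $N$ near $be$ are close to $f$.
Hence, on a neighbourhood of $be$,
\begin{equation}
\psi\text{ is nondecreasing in the direction }h\quad\text{if }f(h)>0,
\label{eq:cone}
\end{equation}
where one neighbourhood serves for any compact set of such $h$.
Choose a regular $u$ with $N(u)=1$ and $0<f(u)<1$.
Let $\ell$ be linear with $\ell(u)=1$ and $\abs\ell\le N$, and put $v=e-\ell(e)u$.
Then $f(v)>0$ and $\ell(v)=0$.
The convex function $t\mapsto N(\rho u+tv)$ is minimal at $t=0$, so near the origin
\begin{equation}
\partial_vU\ge0\quad\text{on the half-plane }H=\{\rho u+tv:t\ge0\}.
\label{eq:inward}
\end{equation}

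Let $S=1+f(u)/f(v)$, let $\varepsilon,r>0$ be small, and write $p=1+\varepsilon$.
For $\abs s\le Sr$, define
\[
a_s=be+sv,\qquad \mu_s=p\,\sigma_{u,r}+(m-p)\delta_{a_s},\qquad K_s=\conv\{\pm ru,a_s\}\subseteq H .
\]
Write a configuration as $(x,a_s-w_2,\ldots,a_s-w_m)$.
Its objective is
\begin{align}
I_s(x,\bm w)&=pU(x)+p\sum_jU(a_s-w_j)+(m-p)\psi(a_s-x)-\sum_j\psi(a_s-x-w_j)+D(\bm w),
\label{eq:Is}\\
D(\bm w)&=(m-p)\sum_j\psi(w_j)-\sum_{i<j}\psi(w_i-w_j).\notag
\end{align}
By (S), the global minimum $\I(s)$ is attained in $K_s^m$, and so it is continuous in $s$.
In what follows, $(x,\bm w)$ denotes such a minimizer.
Its energy is at most that of $(0,a_s,\ldots,a_s)$, which tends to zero as $\varepsilon,r\to0$.
By strictness and compactness, after relabelling, $x$ and all $w_j$ tend to zero as $\varepsilon,r\to0$, uniformly in $s$.

The $w_j$ lie in the cone spanned by $a_s\pm ru$, whose directions tend to $e$.
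Any two $N$-unit vectors in this cone are at distance at most one, and the triangle inequality gives $N(w_i-w_j)\le\max(N(w_i),N(w_j))$.
Each index occurs in $m-2$ pairs, so
\begin{equation}
D(\bm w)\ge(1-\varepsilon)\sum_j\psi(w_j).
\label{eq:D}
\end{equation}
Next, use $(x-tv,\bm w)$ as a competitor for $I_{s-t}$.
Only the first two terms of \eqref{eq:Is} change.
Since $U\in C^1$, \eqref{eq:inward} gives
\begin{equation}
\liminf_{t\downarrow0}\frac{\I(s)-\I(s-t)}t\ge p\sum_j\partial_vU(a_s-w_j),\qquad -Sr<s\le Sr .
\label{eq:slide}
\end{equation}
We will use \eqref{eq:slide} together with the fact that a continuous function with nonnegative lower left derivative is nondecreasing.

\emph{Case $L<\infty$.}
Put $\lambda=g'(b)>0$, so that
\begin{equation}
\psi(be+h)=g(b)+\lambda f(h)+o(\abs h).
\label{eq:linear}
\end{equation}
Let $r\to0$ along a sequence with $g(r)\le Cr$.
Since $L>0$, we have $\psi(y)\ge c\abs y$ near zero.
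Thus $U(x)\ge c\abs x$, while $U(0)\le Cr$.
Set $\Sigma=\abs x+\sum_j\abs{w_j}$.
Substituting \eqref{eq:D} and \eqref{eq:linear} into \eqref{eq:Is} yields
\[
0\ge I_s(x,\bm w)-I_s(0,\bm0)\ge c\Sigma-Cr+\varepsilon\lambda\Bigl(f(x)-\sum_jf(w_j)\Bigr)-o(\Sigma+r).
\]
We can therefore fix $\varepsilon>0$ so small that $\Sigma=O(r)$, uniformly in $s$.

At points within $O(r)$ of $be$, \eqref{eq:tangential} and \eqref{eq:linear} give $\partial_uU=\lambda f(u)+o(1)$.
For each fixed $\theta<f(v)/f(u)$ and small $r$, \eqref{eq:cone} gives $\partial_vU\ge\theta\,\partial_uU$ at these points.
Hence $\partial_vU\ge\lambda f(v)-o(1)$ there, and \eqref{eq:slide} implies
\[
\I(r)-\I(0)\ge p(m-1)\lambda f(v)r-o(r).
\]
On the other hand, insert the minimizer $(x,\bm w)$ of $I_0$ into $I_r$.
By \eqref{eq:Is} and \eqref{eq:linear},
\[
\I(r)-\I(0)\le\bigl(p(m-1)-\varepsilon\bigr)\lambda f(v)r+o(r).
\]
These bounds are incompatible for small $r$.

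\emph{Case $L=\infty$.}
Let $r\to0$ through values for which $\kappa:=g(r)/r$ equals $\min_{0<t\le r}g(t)/t$.
Such values exist because $g(t)/t\to\infty$, and $\kappa\to\infty$ along them.
By Lemma~\ref{lem:slow}, for each fixed $C_1$,
\[
g(b+C_1r)-g(b-C_1r)\le Cr\sqrt\kappa .
\]
Thus $\partial_uU\le C\sqrt\kappa$ within $O(r)$ of $be$, by \eqref{eq:tangential}.
Applying \eqref{eq:cone} to $2u/f(u)-h$, with $N(h)=1$, gives $\abs{\nabla U}\le C\sqrt\kappa$ there.
For small $w$ it follows that
\[
U(a_s)-U(a_s-w)\le
\begin{cases}
C\sqrt\kappa\,N(w),&N(w)\le r,\\
g(b+Cr)-g(b-CN(w))\le Cr\sqrt\kappa+CN(w),&N(w)>r.
\end{cases}
\]
Also $\psi(w)\ge\kappa\min(N(w),r)$, and $\psi(w)/N(w)\to\infty$ as $w\to0$.
So $U(a_s)-U(a_s-w_j)\le\frac14\psi(w_j)$ for small $\varepsilon,r$.
Moreover, $\psi(a_s-x-w_j)\le\psi(a_s-x)$ by \eqref{eq:cone}.
Together with \eqref{eq:D}, these estimates give
\[
0\ge I_s(x,\bm w)-I_s(x,\bm0)\ge\frac12\sum_j\psi(w_j).
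\]
Hence $\bm w=\bm0$ for every $s$, and
\[
\I(s)=p(m-1)U(a_s)+W(s),\qquad W(s)=\min_{y\in K_s}\bigl[pU(y)-\varepsilon\psi(a_s-y)\bigr].
\]
By \eqref{eq:slide}, $W$ is nondecreasing on $[-Sr,Sr]$.

At $s=-Sr$ we have $N(a_s\pm ru)=b-Srf(v)\pm rf(u)+o(r)<b$.
Thus $\psi(a_s-y)\le g(b)$ on $K_s$, and $W(-Sr)\ge pU(0)-\varepsilon g(b)$.
At $s=r$ we have $N(a_r)\ge f(a_r)>b$, so $\psi(a_r)>g(b)$ by Lemma~\ref{lem:slow}.
Taking $y=0$ gives $W(r)<pU(0)-\varepsilon g(b)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:parallelogram} and~\ref{lem:triangle} show that (S) never holds.
The restriction of $\psi$ to a plane through the origin is a strict variogram.
A planar counterexample is also a counterexample in $\R^d$, since enlarging the space can only lower the unconstrained infimum.
By Proposition~\ref{prop:norm}, if the restriction satisfies (H), then containment fails for every $m\ge2$, with targets of arbitrarily small diameter.

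For (a), translate the prescribed ball to the origin.
If it supports no counterexample for $m=1$, then (H) holds and the preceding conclusion applies.
For (b), suppose first that $\psi$ is a nondecreasing function of $\abs x$.
Projection onto the hull does not increase the distance to any point of the support, so $\Gamma_1\equiv0$ and (a) applies.
Under \eqref{eq:decay}, containment for some $m\ge2$ would imply (H) by Lemma~\ref{lem:far}, and hence its own failure.
\end{proof}

\section{Empirical consequences and singular kernels}
The targets used above are concentrated on planes, segments and points.
As for the energy distance \citep{Li2026}, a positive gap survives smoothing and sampling.

\begin{theorem}[Densities and samples]
\label{thm:empirical}
Suppose that containment fails for a variogram $\psi$ and an integer $m$.
Then there are a convex body $K\subseteq\R^d$ and a law $Q$ on $K$, with a smooth positive density there, such that $\Gamma_m(Q,K)>0$.
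The empirical measures $Q_n$ of an i.i.d.\ sample from $Q$ satisfy
\[
\liminf_{n\to\infty}\Gamma_m(Q_n,K)\ge\Gamma_m(Q,K)\quad\text{almost surely.}
\]
Thus, almost surely, configurations whose global error for $J_{Q_n}$ tends to zero eventually have a point outside $K$, and hence outside the sample hull.
\end{theorem}
\begin{proof}
On tuples and supports in a fixed compact set, $J_P(\bm x)$ is jointly continuous in $\bm x$ and $P$ for the weak topology.
Let $\Gamma_m(P)>0$, and choose $\bm x^\circ$ that is strictly better than every tuple in the hull of $\supp P$.
For a sufficiently small closed parallel body $K$ of this hull, we still have $J_P(\bm x^\circ)<\min_{K^m}J_P$.
The inequality persists for laws $Q$ on $K$ that are weakly close to $P$.
Obtain $Q$ by mollifying $P$ and mixing in a small uniform component on $K$.
Almost surely $Q_n\to Q$ weakly, so $\min_{K^m}J_{Q_n}\to\min_{K^m}J_Q$ and $\limsup_n\inf J_{Q_n}\le\inf J_Q$.
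\end{proof}

It remains to see what happens when the kernel may be infinite at the origin.
For $-2<s<d$, let $\psi_s(x)=-\abs x^{-s}/s$ if $s\ne0$, and $\psi_0(x)=\log\abs x$.
The first expression for $I_{mP}$ in \eqref{eq:objective} has no diagonal terms, so it defines a lower semicontinuous objective whenever $P$ has a bounded density with compact support.
The sufficiency below is the known maximum-principle argument, which goes back to an unpublished idea of Lieb; see \citet{RotaNodariSerfaty2015} and \citet[Theorem~5]{PetracheSerfaty2017}.
We include it in the present setting and add the converse.

\begin{proposition}[The Coulomb threshold]
\label{prop:riesz}
Let $d\ge2$, $-2<s<d$ and $\psi=\psi_s$.
The infimum of $I_{mP}$ is attained in $(\conv(\supp P))^m$ for every $m$ and every $P$ with bounded density and compact support if and only if $s\ge d-2$.
For $s<d-2$, it fails already for $m=2$.
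\end{proposition}
\begin{proof}
Let $s\ge d-2$ and $K=\conv(\supp P)$.
With the other points fixed, $x_i$ enters the objective through
$\phi(x)=m(\psi_s*P)(x)-\sum_{j\ne i}\psi_s(x-x_j)$.
This function is lower semicontinuous and asymptotic to $\psi_s$ at infinity, so it attains its infimum.
Suppose that it does so at $x\notin K$.
If $s=d-2$, then $\phi$ is harmonic on the connected set $\R^d\setminus(K\cup\{x_j:j\ne i\})$, and so is constant there.
If $s>d-2$, we use M.~Riesz's mean-value formula \citep[Chapter~I, \S6]{Landkof1972}: for each $r>0$ there is a probability density $\varrho_r$, positive outside $B_r$, with $\psi_s*\varrho_r=\psi_s$ outside $B_r$.
For small $r$ it gives $\phi(x)=(\phi*\varrho_r)(x)$, so $\phi$ is constant almost everywhere outside a ball.
Both conclusions contradict the behaviour at infinity.
The points can therefore be moved into $K$ one at a time without increasing the objective, and the minimum over $K^m$ is global.

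For $-2<s<0$, apply Theorems~\ref{thm:main} and~\ref{thm:empirical}.
Now let $0\le s<d-2$.
Let $e$ be a unit vector, let $\sigma$ be uniform on the unit ball of $e^\perp$, and put $U=\psi_s*\sigma$.
Since $\abs{\nabla\psi_s(x)}=\abs x^{-s-1}$ and $s+1<d-1$, we have $U\in C^1$, with $\partial_eU(x)\ge0$ for $x\cdot e\ge0$.
Take $m=2$, $p=1+\varepsilon$, $q=1-\varepsilon$ and $\mu=p\sigma+q\,\sigma*\delta_{Te}$.
Suppose that, for arbitrarily large $T$, a global minimizer $(x,y)$ lies in the cylinder $\conv(\supp\mu)$, with $x\cdot e\le y\cdot e$.
We claim that $x$ and $y-Te$ stay bounded when $\varepsilon$ is small and fixed.

For $s>0$, let $\omega=-\min U>0$, so that $\inf I_\mu\le-2\omega+o(1)$.
If one point moves away from both ends of the cylinder, then $I_\mu\ge-p\omega-o(1)$.
If both stay near the same end, then $I_\mu\ge\inf_{x',y'}[pU(x')+pU(y')-\psi_s(x'-y')]-o(1)$.
This infimum exceeds $-2\omega$ at $p=1$, and so also for small $\varepsilon$.
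Both possibilities are excluded.

For $s=0$, we have $U=\log(2+\abs{\cdot})+O(1)$ and $\inf I_\mu\le\log T+C$.
Put $\alpha=2+x\cdot e$, $\beta=2+T-y\cdot e$ and $\delta=2+(y-x)\cdot e$.
Since $\abs{x-y}\le\delta$,
\[
I_\mu(x,y)\ge p\log\alpha+q\log\beta+(\tfrac12+\varepsilon)\log(\alpha+\delta)+(\tfrac12-\varepsilon)\log(\beta+\delta)-C .
\]
For $\varepsilon<1/4$ and large $T$, this excludes $\max(\alpha,\beta)\ge T/3$.
Thus $\delta\ge T/3$, and the same inequality bounds $\alpha$ and $\beta$.

The claim implies that the derivative of $I_\mu$ in $x$ along $e$ is
\[
p\,\partial_eU(x)+q\,\partial_eU(x-Te)-\partial_e\psi_s(x-y)\ge\varepsilon T^{-s-1}-O(T^{-s-2})>0,
\]
which contradicts minimality.
Hence the gap is positive for large $T$.
It remains positive after a slight mollification of $\mu$, because $\psi_s*\mu$ is continuous and $I_\mu$ is lower semicontinuous.
\end{proof}

For multivariate data, changing from one continuous translation-invariant characteristic kernel to another cannot replace an explicit convex constraint.
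Within the Riesz family, automatic feasibility requires a singularity that gives every point mass infinite self-energy.
Our counterexamples depend on the kernel and on $m$, so they do not decide containment for a prescribed target such as the uniform law on a triangle.
Kernels that are neither translation invariant nor smooth are also left open.

\setlength{\bibsep}{0pt}
\begin{thebibliography}{99}
\bibitem[Ben\'itez et~al.(2002)]{BenitezEtAl2002}
Ben\'itez, C., Fern\'andez, M., Soriano, M.L., 2002. Location of the Fermat--Torricelli medians of three points. Trans. Amer. Math. Soc. 354, 5027--5038.
\bibitem[Berg and Forst(1975)]{BergForst1975}
Berg, C., Forst, G., 1975. Potential Theory on Locally Compact Abelian Groups. Springer.
\bibitem[Carreira-Perpi\~n\'an(2015)]{CarreiraPerpinan2015}
Carreira-Perpi\~n\'an, M.\'A., 2015. A review of mean-shift algorithms for clustering. arXiv:1503.00687.
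\bibitem[Chen et~al.(2010)]{ChenWellingSmola2010}
Chen, Y., Welling, M., Smola, A., 2010. Super-samples from kernel herding. In: Proceedings of UAI 2010.
\bibitem[Colasanto et~al.(2026)]{ColasantoEtAl2026}
Colasanto, F., Focardi, M., Fornasier, M., Mattesini, F., 2026. Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497.
\bibitem[Landkof(1972)]{Landkof1972}
Landkof, N.S., 1972. Foundations of Modern Potential Theory. Springer.
\bibitem[Li(2026)]{Li2026}
Li, Z., 2026. Unconstrained support points can leave a convex support. arXiv:2611.00514.
\bibitem[Logarajah et~al.(2026)]{LogarajahEtAl2026}
Logarajah, T.J., Knoblauch, J., Sharrock, L., 2026. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861.
\bibitem[Mak and Joseph(2018)]{MakJoseph2018}
Mak, S., Joseph, V.R., 2018. Support points. Ann. Statist. 46, 2562--2592.
\bibitem[Natterer(1986)]{Natterer1986}
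Natterer, F., 1986. The Mathematics of Computerized Tomography. Teubner and Wiley.
\bibitem[Pakhrou(2023)]{Pakhrou2023}
Pakhrou, T., 2023. Location problem and inner product spaces. J. Funct. Anal. 285.
\bibitem[Petrache and Serfaty(2017)]{PetracheSerfaty2017}
Petrache, M., Serfaty, S., 2017. Next order asymptotics and renormalized energy for Riesz interactions. J. Inst. Math. Jussieu 16, 501--569. arXiv:1409.7534.
\bibitem[Rota Nodari and Serfaty(2015)]{RotaNodariSerfaty2015}
Rota Nodari, S., Serfaty, S., 2015. Renormalized energy equidistribution and local charge balance in 2D Coulomb systems. Int. Math. Res. Not. arXiv:1307.3363.
\bibitem[Sejdinovic et~al.(2013)]{SejdinovicEtAl2013}
Sejdinovic, D., Sriperumbudur, B., Gretton, A., Fukumizu, K., 2013. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. Ann. Statist. 41, 2263--2291.
\bibitem[Steinwart and Christmann(2008)]{SteinwartChristmann2008}
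Steinwart, I., Christmann, A., 2008. Support Vector Machines. Springer.
\bibitem[Teymur et~al.(2021)]{TeymurEtAl2021}
Teymur, O., Gorham, J., Riabiz, M., Oates, C.J., 2021. Optimal quantisation of probability measures using maximum mean discrepancy. In: Proceedings of AISTATS 2021. arXiv:2010.07064.
\bibitem[Wendell and Hurter(1973)]{WendellHurter1973}
Wendell, R.E., Hurter, A.P., 1973. Location theory, dominance, and convexity. Oper. Res. 21, 314--320.
\end{thebibliography}
\end{document}
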